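\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\mmd}{\mathrm{MMD}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\title{The Kernel Two-Sample Problem for Tables with Unlabelled Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
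\maketitle

\begin{abstract}
\noindent
Two database tables can be compared by matching their columns so as to minimise the total maximum mean discrepancy (MMD). We determine, for every bounded kernel, how large this matching distance must be before it can be detected. For $d$ independent columns and $m\gtrsim\log^2 d$ rows, the smallest detectable distance per column is $\Psi(\log d)/\sqrt m$ up to universal constants, where $\Psi(n)$ is the largest average singular value of $n$ differences of feature vectors. Labelled columns improve on the rate $m^{-1/2}$ by a factor $d^{1/4}$. Unlabelled columns improve on it by at most $\sqrt{\log d}$, and not at all for the Gaussian kernel on the real line. For the Laplace kernel on an interval the rate is $\log\log d/\sqrt{m\log d}$. Our test measures the energy of an electrical flow between the two tables. The lower bound combines Tverberg's theorem with a secret sharing scheme.
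\end{abstract}

\section{Introduction}

We consider the problem of deciding whether two tables record the same attributes, when the columns have no names and may be stored in different orders. The question arises when databases are merged. It also arises when $d$ anonymous sources are each observed $m$ times in two periods, and one asks whether anything has changed. \citet[Section 8.4]{Gre08} match columns by the Hungarian method, with costs given by the maximum mean discrepancy (MMD), and prove that the least total MMD of a matching is a semi-metric $\Delta$. They construct several tests for the MMD, but none for $\Delta$. To our knowledge, the two-sample problem for $\Delta$ has not been studied.

Two rates are easy to obtain. The empirical matching cost detects a distance of order $m^{-1/2}$ per column. If the correspondence between columns is known and the columns are independent, evidence can be pooled and $m^{-1/2}d^{-1/4}$ suffices. We ask how much of this gain survives when the correspondence is unknown.

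The answer depends on the kernel through a single quantity. Take about $\log d$ pairs of points, form the differences of their feature vectors, and average the singular values of the resulting matrix. The largest possible average, divided by $\sqrt m$, is the optimal rate. The constants are universal, and no smoothness or eigenvalue decay is assumed. It follows that additional columns help if and only if the set of feature vectors is totally bounded, and that they never help by more than a factor of order $\sqrt{\log d}$.

We define the problem and state our results in Section~\ref{sec:main}, where we also give the rates for common kernels. Section~\ref{sec:background} derives the two elementary rates and reviews earlier work. We construct an optimal test in Section~\ref{sec:test} and prove the lower bound in Section~\ref{sec:lower}. The more computational proofs are in the appendices.

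\section{The Matching Distance and its Detection Radius}\label{sec:main}

In this section, we formulate the testing problem, introduce the quantity that governs it, and evaluate this quantity in examples. The letters $c$ and $C$ denote positive universal constants that may change from line to line. We write $\|\cdot\|_*$ for the sum of the singular values, and put
\[
\ell:=\lceil\log(2d)\rceil .
\]

\subsection{Definition of the Problem}

Let $k$ be a bounded measurable kernel on $\Xcal$, with separable reproducing kernel Hilbert space $\Hcal$ and non-constant feature map $\phi$. Set $\mu_p:=\Eb_p\phi$ and $\mmd(p,q):=\|\mu_p-\mu_q\|$. For lists of distributions $\bp=(p_1,\dots,p_d)$ and $\bq=(q_1,\dots,q_d)$, the matching distance of \citet{Gre08} is
\[
\Delta(\bp,\bq):=\min_\pi\sum_{i=1}^d\mmd(p_i,q_{\pi(i)}),
\]
where $\pi$ ranges over permutations. We will use its dual form. For any seminorm, the theorems of Birkhoff and Kantorovich--Rubinstein give
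\begin{equation}\label{eq:dual}
\min_\pi\sum_i\|a_i-a'_{\pi(i)}\|=\max_{f\ 1\text{-Lipschitz}}\ \sum_i f(a_i)-\sum_i f(a'_i).
\end{equation}

\begin{problem}\label{prob}
We observe $m$ draws from each $p_i$ and $m$ draws from each $q_i$, all independent. For which $\rho$ can we distinguish
\[
H_0:\ \bq\text{ is a permutation of }\bp\qquad\text{from}\qquad H_1:\ \Delta(\bp,\bq)\ge d\rho\,?
\]
\end{problem}

For a characteristic kernel, $H_0$ says exactly that $\Delta=0$. The \emph{detection radius} $\rho_k(m,d)$ is the infimum of those $\rho$ for which some test, possibly randomised, has both error probabilities at most $1/10$ for all $\bp$ and $\bq$.

\subsection{The Detection Radius of a Kernel}

For $z=(x,y)$ and $z'=(x',y')$, let $h(z,z'):=k(x,x')+k(y,y')-k(x,y')-k(x',y)$. This is the function that is averaged in the unbiased estimate of $\mmd^2$.

\begin{definition}
For $n\ge1$,
\[
\Psi(n):=\frac1n\,\sup_{z_1,\dots,z_n}\tr\Big(\big[h(z_i,z_j)\big]_{i,j\le n}^{1/2}\Big),
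\]
where the square root is that of a positive semidefinite matrix.
\end{definition}

Equivalently, $n\Psi(n)$ is the supremum of $\|V\|_*$ over maps $V:\RR^n\to\Hcal$ whose columns lie in $\Dcal:=\{\phi(x)-\phi(y):x,y\in\Xcal\}$. In particular, $\Psi(1)$ is the diameter of $\phi(\Xcal)$. The following is our main result.

\begin{theorem}\label{th:main}
There are universal constants $c,C,C_0$ such that for every kernel as above, every $d\ge1$ and every $m\ge C_0\ell^2$,
\[
c\,\frac{\Psi(\ell)}{\sqrt m}\le\rho_k(m,d)\le C\,\frac{\Psi(\ell)}{\sqrt m}.
\]
\end{theorem}

The lower bound holds even if $\bp$ is known. For tables of different lengths, the theorem therefore holds with $m$ the smaller length.

To interpret $\Psi$, let $w_j:=\inf_{\dim E\le j}\sup_{v\in\Dcal}\dist(v,E)$ be the Kolmogorov widths of $\Dcal$, and let $w_\infty$ be their limit. Thus $w_\infty=0$ exactly when $\phi(\Xcal)$ is totally bounded.

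\begin{lemma}\label{lem:psi}
For $1\le n\le n'$,
\[
\frac{\Psi(n')}2\le\Psi(n)\le\frac{n'}{n}\Psi(n'),\qquad
\frac{\Psi(1)}{\sqrt n}\le\Psi(n)\le\Psi(1),\qquad
\Psi(n)\le\frac2{\sqrt n}\sum_{j=1}^n\frac{w_{j-1}}{\sqrt j}.
\]
\end{lemma}

\begin{proof}
The sequence $n\Psi(n)$ is nondecreasing and subadditive, which gives the first pair of inequalities and $\Psi(n)\le\Psi(1)$. Repeating one column $n$ times gives $n\Psi(n)\ge\sqrt n\,\Psi(1)$. Finally, the singular values $a_1\ge a_2\ge\cdots$ of $V$ satisfy $\sum_{i\ge j}a_i^2\le nw_{j-1}^2$, so $a_{2j}\le a_{2j-1}\le w_{j-1}\sqrt{n/j}$.
\end{proof}

If $w_\infty=0$, the last inequality shows that $\Psi(n)\to0$. Hence $\sqrt m\,\rho_k(m,d)\to0$ as $d\to\infty$ in the range of Theorem~\ref{th:main}. If $w_\infty>0$, additional columns do not improve the rate, and this holds with no condition on $m$.

\begin{theorem}\label{th:noncompact}
For all $m,d\ge1$, we have $c\,w_\infty/\sqrt m\le\rho_k(m,d)\le C\,\Psi(1)/\sqrt m$.
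\end{theorem}

\subsection{Examples}

Table~\ref{tab} lists the rates for several kernels; see Appendix~\ref{app:examples} for the calculations. The same kernel can behave differently on different domains, and the Laplace kernel on an interval sits at the boundary between two regimes.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|c|}\hline
Kernel & Domain & $\Psi(n)$ & $\sqrt m\,\rho_k(m,d)$\\\hline\hline
Gaussian or Laplace & $\RR^D$ & $1$ & $1$\\
Laplace & $[0,1]^D$, $D\ge2$ & $n^{-1/(2D)}$ & $(\log d)^{-1/(2D)}$\\
Laplace & $[0,1]$ & $n^{-1/2}\log n$ & $(\log d)^{-1/2}\log\log d$\\
Gaussian & $[0,1]^D$ & $n^{-1/2}$ & $(\log d)^{-1/2}$\\
$\mathbf 1\{x=y\}$ & $K\ge2$ symbols & $\min\{1,\sqrt{K/n}\}$ & $\min\{1,\sqrt{K/\log d}\}$\\\hline
\end{tabular}
\caption{Orders of magnitude for large $n$ and $d$, with $m\ge C_0\ell^2$. Constants may depend on $D$ and the bandwidth. The first row holds for all $m$ and $d$.}
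\label{tab}
\end{table}

\section{Background Material}\label{sec:background}

We first derive the two elementary rates from the introduction, and then describe related results.

\subsection{Two Benchmarks}\label{sec:bench}

Let $\hat\Delta$ be the matching distance between the empirical distributions of the columns. Each empirical mean embedding has expected error at most $\Psi(1)/\sqrt m$, so $\Eb|\hat\Delta-\Delta|\le2d\,\Psi(1)/\sqrt m$. Rejecting when $\hat\Delta>20d\,\Psi(1)/\sqrt m$ and applying Markov's inequality gives
\begin{equation}\label{eq:plugin}
\rho_k(m,d)\le41\,\Psi(1)/\sqrt m .
\end{equation}
This argument allows any dependence between columns. Under arbitrary dependence the rate cannot be improved, since all columns might be copies of one. That is why Problem~\ref{prob} assumes independence, which holds for instance when each attribute is read from its own sample of rows.

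Suppose next that column $i$ is known to correspond to column $i$, and that $m\ge2$. The sum of the $d$ unbiased estimates of $\mmd^2$ has mean $t=\sum_i\mmd^2(p_i,q_i)$ and variance at most $C\big(\Psi(1)^2t/m+\Psi(1)^4d/m^2\big)$. By the inequalities of Chebyshev and Cauchy--Schwarz, it detects an average MMD of $C\,\Psi(1)\,m^{-1/2}d^{-1/4}$.

\subsection{Previous Work}

The closest results concern binary attributes, that is, populations of coins. \citet{TKV17} estimate the distribution of $d$ biases, from $m$ tosses of each coin, with Wasserstein error $1/m$ when $m\lesssim\log d$. \citet{VKVK19} obtain the optimal error $(m\log d)^{-1/2}$ for $\log d\lesssim m\le d^{2/9-\varepsilon}$, and \citet{KWB25} study goodness-of-fit tests when the biases are drawn independently. \citet{LRSS15} learn mixtures of distributions on larger alphabets. Logarithmic rates are also familiar from Wasserstein deconvolution with a known noise law in fixed dimension \citep{DM13,RW19}. For coins, Theorem~\ref{th:main} gives the rate $(m\log d)^{-1/2}$ with no upper limit on $m$. For general kernels it must also cope with noise that is infinite-dimensional, unknown, and different in each column.

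Unknown permutations have been studied from other directions. \citet{Gao18} tests Gaussian means and categorical distributions up to relabelling by means of symmetric polynomials, mainly for a fixed number of labels. \citet{CD16} find the separation between features that is needed to recover a matching. Our columns need not be separated, and the matching is usually not recoverable. \citet{PH23} test for dependence between databases with shuffled rows.

Several of our tools are borrowed. The unbiased estimate of an exponential in Section~\ref{sec:noise} is the Poisson estimator \citep[see][]{BPRF06}. Bounding a transport cost by an electrical energy is a discrete form of the comparison in \citet{Pey18}. Lower bounds by moment matching follow \citet{LNS99}, and the link between moment matching and secret sharing is developed by \citet{BIVW16}. \citet{KLV00} used Tverberg's theorem to construct quantum codes much as we use it in Lemma~\ref{lem:tverberg}. Lemma~\ref{lem:share} is a form of the scheme of \citet{KNY16}. Orthogonal expansions of shuffled product measures, as in Appendix~\ref{app:shuffle}, are studied by \citet{HN24}.

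\section{A Test Based on Electrical Flows}\label{sec:test}

We prove the upper bound in three steps. First, we map the data to about $\log d$ dimensions, in coordinates where they are essentially bounded. Second, we exchange the sampling noise of each column for isotropic noise with about the same total variance. This requires signed weights of size $d^{\varepsilon}$. Third, we average out these weights over the columns.

For $d$ below any universal constant, \eqref{eq:plugin} and Lemma~\ref{lem:psi} already give the result. We thus take $d$ large, and write $o(1)$ for terms that vanish as $d\to\infty$, uniformly in everything else. Let $\gamma\le1/2$ be a small universal constant to be chosen later, and put
\[
n:=\lfloor\gamma\ell\rfloor\ge\gamma\ell/2,\qquad r:=2n\le\ell,\qquad b:=\lfloor m/7\rfloor,\qquad \tau:=(br)^{-1/2}.
\]
Until $\gamma$ is fixed, only constants written $C_\gamma$ depend on it.

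\subsection{Reduction to Logarithmic Dimension}

We begin by enclosing $\Dcal$ in an ellipsoid.

\begin{lemma}\label{lem:ellipsoid}
Let $\psi=\Psi(n)$. There is an operator $T\succeq0$ on $\Hcal$, of rank at most $n$ and trace at most $n\psi$, such that $\inner v{(\psi I+T)^{-1}v}\le5\psi$ for all $v\in\Dcal$.
\end{lemma}

\begin{proof}
Given $v_1,\dots,v_t\in\Dcal$ with $0\le t\le n$, let $X_t=\psi^2I+\sum_{i\le t}v_i\otimes v_i$ and $T_t=X_t^{1/2}-\psi I$. Then $T_t$ has rank at most $t$. Since $\sqrt{\psi^2+a^2}-\psi\le a$, its trace is at most $n\psi$.

Suppose $T_t$ does not have the required property. Choose $v=v_{t+1}\in\Dcal$ with $y:=\inner v{X_t^{-1/2}v}/\psi>5$. As $X_t\succeq\psi^2I$, we have $\inner v{X_t^{-1}v}\le y$, and so $X_t+s\,v\otimes v\preceq(1+y)X_t$ for $0\le s\le1$. Working in the span of $v_1,\dots,v_{t+1}$ and using operator monotonicity of the square root,
\[
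\frac{d}{ds}\tr(X_t+s\,v\otimes v)^{1/2}=\frac12\inner v{(X_t+s\,v\otimes v)^{-1/2}v}\ge\frac{\psi y}{2\sqrt{1+y}}>\psi .
\]
Thus $\tr T_{t+1}>\tr T_t+\psi$. This cannot happen for all of $t=0,\dots,n-1$.
\end{proof}

The directions outside the range of $T$ are handled by a random projection, as in \citet{JL84}. We write $\|w\|_R^2=w^\top Rw$.

\begin{lemma}\label{lem:reduce}
There are a random map $\xi:\Xcal\to\RR^r$ and a diagonal matrix $R\succeq0$ with $\tr R\le C_\gamma\,r\,\Psi(\ell)^2$, neither depending on $\bp$ or $\bq$, such that with probability $1-o(1)$,
\begin{align}
\Eb_p\exp\big(\ell\,\|\xi-\Eb_p\xi\|^2\big)&\le e^\ell&&\text{for every entry $p$ of $\bp$ or $\bq$},\label{eq:bounded}\\
\mmd(p_i,q_j)&\le\|\Eb_{p_i}\xi-\Eb_{q_j}\xi\|_R&&\text{for all }i,j.\label{eq:dominate}
\end{align}
\end{lemma}

\begin{proof}
Let $\eta=(5\psi(\psi I+T))^{-1/2}\phi$. Its range has diameter at most one by Lemma~\ref{lem:ellipsoid}. For $u=\Eb_p\eta-\Eb_q\eta$ we have
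\[
\mmd^2(p,q)=5\psi\inner u{Tu}+5\psi^2\|u\|^2 .
\]
Let $Pu\in\RR^n$ list the coordinates of $u$ in an eigenbasis of the range of $T$, padded with zeros. Let $\sqrt n\,Gu\in\RR^n$ list the values at $u$ of $n$ independent isonormal Gaussian processes. We take a jointly measurable version, so that $\Eb_pG\eta=G\,\Eb_p\eta$ almost surely for each $p$. Define
\[
\xi:=\Big(\tfrac1{\sqrt2}P\eta,\ \sqrt{\tfrac n{16\ell}}\,G\eta\Big).
\]

For $\|v\|\le1$ we have $\Eb\exp(n\|Gv\|^2/4)\le2^{n/2}$. By Markov's inequality, except with probability $2d\,2^{n/2}e^{-2\ell}=o(1)$, every column satisfies $\Eb_p\exp(n\|G(\eta-\Eb_p\eta)\|^2/4)\le e^{2\ell}$. Jensen's inequality for the fourth root, together with $\|P(\eta-\Eb_p\eta)\|\le1$, then gives \eqref{eq:bounded}.

The lower tail of the chi-square distribution gives $\Pr(\|Gu\|<t\|u\|)\le(t\sqrt e)^n$, which is at most $e^{-3\ell}$ for $t=e^{-1-6/\gamma}$. With probability $1-o(1)$, therefore, $\|u\|\le\|Gu\|/t$ for all $d^2$ pairs $(p_i,q_j)$. Then \eqref{eq:dominate} holds when the first $n$ diagonal entries of $R$ are $10\psi$ times the eigenvalues of $T$, and the last $n$ equal $80\psi^2\ell/(nt^2)$. The bound on $\tr R$ follows from $\tr T\le n\psi$ and $\psi\le(\ell/n)\Psi(\ell)$.
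\end{proof}

From now on we fix a map $\xi$ satisfying \eqref{eq:bounded} and \eqref{eq:dominate}, and apply it to all observations.

\subsection{Exchanging the Noise of a Column}\label{sec:noise}

Consider one column, in which $\xi$ has mean $\theta$ and covariance $\Sigma$. Put $S=\Sigma+I/r$. By \eqref{eq:bounded} and Jensen's inequality, $\tr S\le2$. A \emph{pilot} is a pair $(a,\hat S)$ computed from $b$ observations, where $a$ is their mean and $\hat S$ is their empirical covariance plus $I/r$. We call it \emph{good} if
\[
\tfrac12S\preceq\hat S\preceq2S\qquad\text{and}\qquad\|S^{-1/2}(a-\theta)\|\le C_1\sqrt{\ell/b}.
\]

\begin{lemma}\label{lem:pilot}
For suitable universal $C_1$ and $C_0$, and $m\ge C_0\ell^2$, we have $C_1^2\ell/b\le1/4$, and a pilot is good with probability at least $1-e^{-2\ell}$.
\end{lemma}

The proof is in Appendix~\ref{app:pilot}. Let $[x]$ be the point of the grid $\tau\mathbb Z^r$ nearest to $x$, and let
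\[
B(a,\hat S,t):=\big\{z\in\tau\mathbb Z^r:\ \|\hat S^{-1/2}(z-a)\|\le t\sqrt{\ell/b}\big\}.
\]
Let $U_1,\dots,U_r$ be independent, with density proportional to $(\sin(t/6)/t)^6$. They are symmetric, have finite fourth moment, and have characteristic function supported in $[-1,1]$. Denote their variance by $\sigma_0^2$, and set $C_2=1+2C_1+2\sigma_0$ and $C_3=2C_2+3C_1$.

Given a pilot, choose an orthonormal eigenbasis $e_1,\dots,e_r$ of $\hat S$ by a fixed measurable rule. Let $\varphi$ be the characteristic function of $U=\tau\sum_jU_je_j$. Draw $N\sim\mathrm{Poisson}(b)$ and fresh observations $\xi_1,\dots,\xi_N$ from the column, and put
\[
F(\omega):=e^{\mathrm i\omega\cdot a}\prod_{t=1}^N\Big(1+\frac{\mathrm i\,\omega\cdot(\xi_t-a)}b\Big),\qquad
\hat f(x):=\mathrm{Re}\,\frac1{(2\pi)^r}\int\varphi(\omega)F(\omega)e^{-\mathrm i\omega\cdot x}\,d\omega .
\]
We define a signed measure $\Lambda$ on the grid. Each $z\in B(a,\hat S,C_2)$ receives the mass $\int_{[x]=z}\hat f(x)\,dx$, and the mass at $[a]$ is then adjusted to make the total equal to one. For the analysis, let $\Lambda^*$ equal $\Lambda$ if the pilot is good, and the unit mass at $[\theta]$ otherwise.

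\begin{lemma}\label{lem:noise}
There are universal constants $C_4,C_5$ such that the following hold, with $Q:=(C_4\ell/r)^r$.
\begin{enumerate}
\item[(a)] The mean $\bar\Lambda:=\Eb\Lambda^*$ is a probability measure determined by the distribution of the column, and $\int\|z-\theta\|_R\,d\bar\Lambda(z)\le C_5\,\tau\sqrt{\tr R}$.
\item[(b)] For any good pilot $(a',\hat S')$ of the same column, $B(a',\hat S',C_3)$ contains $[a']$, $[\theta]$ and the support of $\Lambda^*$. It has at most $Q$ points, and diameter at most $4C_3\sqrt{\ell/b}$.
\item[(c)] $\Eb\sum_z\Lambda^*(z)^2\le Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\hat S\succeq I/r$ and $R$ is diagonal, rounding errors satisfy
\begin{equation}\label{eq:round}
\|\hat S^{-1/2}(x-[x])\|\le\tfrac12\sqrt{r/b},\qquad\|x-[x]\|_R\le\tfrac12\tau\sqrt{\tr R}.
\end{equation}
This settles (a) and (c) when the pilot is not good, so we condition on a good pilot.

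(a) The generating function of $N$ gives $\Eb F(\omega)=e^{\mathrm i\omega\cdot\theta}$. Hence $\Eb\hat f$ is the density of $\theta+U$. It follows that $\Eb\Lambda$ is the law of a point $Z$ which equals $[\theta+U]$ if this lies in $B(a,\hat S,C_2)$, and equals $[a]$ otherwise.

We have $\|\hat S^{-1/2}U\|^2\le\sum_jU_j^2/b$. By Chebyshev's inequality, this exceeds $4\sigma_0^2\ell/b$ with probability at most $C/\ell$. Outside that event, $Z=[\theta+U]$ by \eqref{eq:round} and the choice of $C_2$. The covariance of $U$ is $\sigma_0^2\tau^2I$, so $\Eb\|U\|_R\le\sigma_0\tau\sqrt{\tr R}$. Also
\[
\|a-\theta\|_R\le C\sqrt{\ell/b}\,\sqrt{\tr R}\le C\ell\,\tau\sqrt{\tr R}.
\]
Together with \eqref{eq:round}, these bounds give $\Eb\|Z-\theta\|_R\le C\tau\sqrt{\tr R}$.

(b) The inclusions follow from \eqref{eq:round}, the definition of a good pilot and the triangle inequality. The diameter bound follows from $\tr\hat S'\le4$. The grid cells of the points in question lie in an ellipsoid of volume at most
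\[
\Big(\frac{2\pi e}r\Big)^{r/2}\Big(\frac{(C_3+1)^2\ell}b\Big)^{r/2}(\det\hat S')^{1/2},
\]
and $\det\hat S'\le(4/r)^r$. Dividing by $\tau^r$ shows that there are at most $(C\ell/r)^{r/2}$ points.

(c) The function $\varphi$ is supported in the cube $|\omega\cdot e_j|\le1/\tau$. This cube is aligned with the eigenvectors of $\hat S$, so on it $\omega^\top\hat S\omega\le\tau^{-2}\tr\hat S\le4br$. Therefore
\[
\Eb(\omega\cdot(\xi-a))^2\le2\,\omega^\top S\omega\le16\,br,\qquad
\Eb|F(\omega)|^2=\exp\big(\Eb(\omega\cdot(\xi-a))^2/b\big)\le e^{16r}.
\]
The cube has volume $(2/\tau)^r$ and a grid cell has volume $\tau^r$. By Minkowski's inequality, the integral of $\hat f$ over a cell has root mean square at most $e^{8r}$. The count in (b) now gives $\Eb\big(\sum_z|\Lambda(z)|\big)^2\le\big(1+2e^{8r}(C\ell/r)^{r/2}\big)^2\le Q$.
\end{proof}

Since $r\le2\gamma\ell$, we can fix $\gamma$ so small that $Q\le d^{1/10}$ for large $d$.

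\subsection{The Statistic and Test}

Index all columns by $i=1,\dots,2d$, with sign $s_i=1$ in the first table and $s_i=-1$ in the second. The test proceeds as follows.

\begin{enumerate}
\item Compute a pilot $(a_i,\hat S_i)$ in each column, and set $o_i=[a_i]$ and $B_i=B(a_i,\hat S_i,C_3)$. Match the points $o_i$ of the two tables by the Hungarian method, with squared Euclidean costs. Reject if the total cost exceeds $64C_3^2\,d\ell/b$.
\item Form a directed multigraph on the grid. It has an edge $(i,z)$ from $o_i$ to $z$ for each $i$ and each $z\in B_i$. For each matched pair it also has an edge from the point of the second table to that of the first. For a vector $J$ indexed by edges, let $\partial J$ be the inflow minus the outflow at each vertex. Let $\Pi$ be the orthogonal projection onto $(\ker\partial)^\perp$.
\item From fresh data, including fresh pilots, compute a measure $\Lambda_i$ in each column. Let $J$ equal $s_i\Lambda_i(z)$ on the edge $(i,z)$, and $1$ on the matching edges. Repeat independently to obtain $J'$. Reject if $\hat\Ecal:=\inner{\Pi J}{\Pi J'}>d^{3/4}$.
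\end{enumerate}

Here $\|\Pi J\|^2$ is the energy of the electrical flow with the same sources and sinks as $J$. It is itself a squared MMD, whose kernel is the pseudo-inverse of the graph Laplacian.

The test uses at most $7b$ rows unless some Poisson variable exceeds $2b$. That event has probability at most $4de^{-b/3}=o(1)$, and on it we decide arbitrarily.

\begin{theorem}\label{th:test}
The test accepts with probability $1-o(1)$ under $H_0$. It rejects with probability $1-o(1)$ whenever $\Delta(\bp,\bq)\ge(2C_5+1)\,d\,\tau\sqrt{\tr R}$.
\end{theorem}

\begin{proof}
All $6d$ pilots are good with probability $1-o(1)$. We may thus condition on good pilots in Step 1, and replace each $\Lambda_i$ by $\Lambda_i^*$ in Step 3. Then $J$ and $J'$ are independent, with a common mean $\bar J$ and covariance $\Gamma$. Each $\Lambda_i^*$ has mass one and is supported in $B_i$, so
\[
\partial\bar J=\sum_is_i(\bar\Lambda_i-\delta_{o_i})+\sum_is_i\delta_{o_i}=\sum_is_i\bar\Lambda_i .
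\]
Different columns are independent and use different edges. Hence $\Gamma$ is block diagonal, with at most $2d$ non-zero blocks, each of trace at most $Q$. Writing $\Ecal=\|\Pi\bar J\|^2$, we obtain
\begin{equation}\label{eq:var}
\Eb\hat\Ecal=\Ecal,\qquad
\Var\hat\Ecal=2\inner{\Pi\bar J}{\Gamma\,\Pi\bar J}+\tr(\Pi\Gamma\Pi\Gamma)\le2Q\,\Ecal+2dQ^2 .
\end{equation}

Under $H_0$, the sets $B_i$ of two corresponding columns share the point $[\theta]$. Their points $o_i$ are thus within $8C_3\sqrt{\ell/b}$ of each other, and Step 1 does not reject. Corresponding columns also have the same $\bar\Lambda_i$, so $\partial\bar J=0$ and $\Ecal=0$. By \eqref{eq:var}, Step 3 rejects with probability at most $2dQ^2/d^{3/2}=o(1)$.

Now consider the alternative, and suppose Step 1 does not reject. By Lemma~\ref{lem:noise}(b), the squared lengths of all edges sum to at most $CdQ\ell/b\le CdQ\ell^2\tau^2$. Let $\theta_i$ be the mean of $\xi$ in column $i$. By \eqref{eq:dual} and \eqref{eq:dominate}, some $f$ that is $1$-Lipschitz for $\|\cdot\|_R$ has $\sum_is_if(\theta_i)\ge\Delta$. Lemma~\ref{lem:noise}(a) gives
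\[
d\,\tau\sqrt{\tr R}\le\inner f{\partial\bar J}=\inner{\partial^\top f}{\Pi\bar J}\le\big(CdQ\ell^2\tau^2\tr R\big)^{1/2}\,\Ecal^{1/2},
\]
since each entry of $\partial^\top f$ is at most $\sqrt{\tr R}$ times the length of its edge. Thus $\Ecal\ge d/(CQ\ell^2)\ge2d^{3/4}$ for large $d$. By \eqref{eq:var}, the test accepts with probability at most $8Q/\Ecal+8dQ^2/\Ecal^2=o(1)$.
\end{proof}

Lemma~\ref{lem:reduce} gives $\tau\sqrt{\tr R}\le C\,\Psi(\ell)/\sqrt m$, which proves the upper bound in Theorem~\ref{th:main}.

\section{A Matching Lower Bound}\label{sec:lower}

We first construct two measures that have the same moments and whose supports are far apart. We then turn them into tables that cannot be distinguished.

\subsection{Separated Measures with Equal Moments}

\begin{theorem}\label{th:moments}
Let $V:\RR^n\to\Hcal$ be linear, and let $L\ge n$ be an integer. There are finitely supported probability measures $\nu_0,\nu_1$ on the unit ball of $\RR^n$, with the same moments up to degree $L$, such that
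\[
\|V(u-u')\|\ge\frac{\|V\|_*}{300\,L}\qquad\text{for all }u\in\supp\nu_0,\ u'\in\supp\nu_1 .
\]
\end{theorem}

A dimension count handles the case of equal singular values. We use the theorem of \citet{Tve66}: any $(q-1)M+1$ points in $\RR^{M-1}$ can be split into $q$ parts whose convex hulls have a point in common.

\begin{lemma}\label{lem:tverberg}
For integers $t\ge N\ge1$, there are $2^N$ finitely supported probability measures on the unit ball of $\RR^N$, with the same moments up to degree $t$, whose supports are pairwise at distance at least $N/(4et)$.
\end{lemma}

\begin{proof}
There are $M=\binom{N+t}N\le(2et/N)^N$ monomials of degree at most $t$. A maximal $N/(4et)$-separated subset of the ball has at least $(4et/N)^N\ge2^NM$ points. Map these points to $\RR^{M-1}$ by the non-constant monomials, and apply Tverberg's theorem with $q=2^N$.
\end{proof}

Let $a_1\ge a_2\ge\cdots$ be the singular values of $V$. Applied to the top $j$ singular directions, the lemma gives a separation of order $ja_j/L$. When $a_j=1/j$, this falls short of Theorem~\ref{th:moments} by a factor $\log n$ for every $j$. To add up the contributions of all scales, we treat the index of the measure as a secret and share it among dyadic blocks of singular directions. Block $s$ has dimension $2^{s-1}$, so by Lemma~\ref{lem:tverberg} it can hide $2^{s-1}$ bits. This is exactly the share size in the scheme of \citet{KNY16}.

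\begin{lemma}\label{lem:share}
Let $W_1,\dots,W_S\ge0$ sum to one, and call $B\subseteq\{1,\dots,S\}$ \emph{qualified} if $\sum_{s\in B}W_s>1/2$. A bit $\sigma$ can be encoded by random shares $Y_s\in\{0,1\}^{2^{s-1}}$ so that $(Y_s)_{s\in B}$ determines $\sigma$ if $B$ is qualified, and has a law not depending on $\sigma$ otherwise.
\end{lemma}

\begin{proof}
Assign a bit $\beta_B$ to each set $B$. Put $\beta_\emptyset=\sigma$, put $\beta_B=0$ for qualified $B$, and let the remaining bits be independent and uniform. With addition modulo two, set
\[
Y_s:=\big(\beta_B+\beta_{B\cup\{s\}}\big)_{B\subseteq\{1,\dots,s-1\}} .
\]
If $B$ is qualified, a telescoping sum over its initial segments recovers $\beta_\emptyset+\beta_B=\sigma$. If $B$ is not qualified, flip $\beta_{B'}$ for every $B'\subseteq B$. This is a bijection between the assignments for $\sigma=0$ and those for $\sigma=1$. For $s\in B$ it leaves $Y_s$ unchanged, because $B'\subseteq B$ if and only if $B'\cup\{s\}\subseteq B$.
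\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:moments}]
Assume $V\ne0$, and rotate $\RR^n$ so that $\|Vu\|^2=\sum_ja_j^2u_j^2$. Let $S$ be the largest integer with $2^S-1\le n$. For $s\le S$, block $s$ consists of the $N_s=2^{s-1}$ indices from $2^{s-1}$ to $2^s-1$. Put
\[
\alpha_s=a_{2^s-1},\qquad A=\sum_sN_s\alpha_s,\qquad W_s=N_s\alpha_s/A,\qquad t_s=\max\{N_s,\lfloor4LW_s\rfloor\}.
\]
The singular values with index from $2^s$ to $2^{s+1}-1$ sum to at most $2N_s\alpha_s$, so $\|V\|_*\le a_1+2A\le3A$.

To sample from $\nu_\sigma$, draw the shares of $\sigma$ from Lemma~\ref{lem:share}. The share $Y_s$ selects one of the $2^{N_s}$ measures that Lemma~\ref{lem:tverberg} provides for $(N_s,t_s)$. Draw block $s$ from this measure, independently over $s$, and multiply it by $\sqrt{W_s}$. Set any remaining coordinates to zero. The result lies in the unit ball.

Consider a monomial of degree at most $L$, and let $B$ be the set of blocks in which its degree exceeds $t_s$. In such a block the degree exceeds $4LW_s$, so $B$ is not qualified. Given the shares, the expectation of the monomial is a product over blocks, and the factors outside $B$ are constants. By Lemma~\ref{lem:share}, the monomial has the same expectation under $\nu_0$ and $\nu_1$.

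Finally, let $u\in\supp\nu_0$ and $u'\in\supp\nu_1$, and fix shares that produce them. The blocks on which these shares agree form an unqualified set, so those on which they differ have weight at least $1/2$. The blocks with $N_s>4LW_s$ have weight at most $n/(4L)\le1/4$. This leaves blocks of total weight at least $1/4$ on which the shares differ and $t_s\le4LW_s$. On each of them, the component of $V(u-u')$ has norm at least
\[
\alpha_s\sqrt{W_s}\,\frac{N_s}{4e\,t_s}\ge\frac{A\sqrt{W_s}}{16eL}.
\]
These components are orthogonal, so $\|V(u-u')\|\ge A/(32eL)\ge\|V\|_*/(300L)$.
\end{proof}

\subsection{From Measures to Tables}

Let $V$ have columns $\phi(x_i)-\phi(y_i)$ for $i\le n$. Call $u\in\RR^n$ \emph{admissible} if $\|u\|\le1$ and $\|u\|_\infty\le\sqrt m/n$. For such $u$, define the distribution
\[
p_u:=\frac1{2n}\sum_{i=1}^n\Big[\Big(1+\frac{nu_i}{\sqrt m}\Big)\delta_{x_i}+\Big(1-\frac{nu_i}{\sqrt m}\Big)\delta_{y_i}\Big].
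\]
We let the test see which of the $2n$ terms produced each observation, as this can only help it. Let $l_u$ be the likelihood ratio of a column of $m$ such observations with respect to $u=0$. Direct calculation gives
\begin{equation}\label{eq:gram}
\mmd(p_u,p_{u'})=\frac{\|V(u-u')\|}{2\sqrt m},\qquad
\Eb_0[l_ul_{u'}]=\Big(1+\frac{n\,u\cdot u'}m\Big)^m .
\end{equation}

One cannot simply draw the columns independently from $\nu_0$ or $\nu_1$. Under $H_0$ both tables must contain the same draws, and a test could detect this coincidence. We therefore use fixed lists of columns in random order.

\begin{proposition}\label{prop:shuffle}
There are universal constants $\gamma\in(0,1)$ and $d_0$ with the following property. Let $d\ge d_0$ and $1\le n\le\gamma\ell$. Let $\nu_0,\nu_1$ be probability measures on finitely many admissible points, with the same moments up to degree $\min\{\ell,2m\}$. If $\|V(u-u')\|\ge\varepsilon$ for all $u\in\supp\nu_0$ and $u'\in\supp\nu_1$, then $\rho_k(m,d)\ge\varepsilon/(10\sqrt m)$.
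\end{proposition}

The proof is in Appendix~\ref{app:shuffle}.

\begin{proof}[Proof of the lower bounds in Theorems~\ref{th:main} and~\ref{th:noncompact}]
First take $n=1$, with $\|V\|\ge\Psi(1)/2$ and $u=1/(2\sqrt d)$. Let every column of the first table be $p_0$, and let the columns of the second be either all $p_0$ or all $p_u$. By \eqref{eq:gram}, the $\chi^2$ divergence between these cases is at most $e^{1/4}-1$. Thus $\rho_k(m,d)\ge\Psi(1)/(8\sqrt{md})$. Since $\Psi(1)$ is at least $\Psi(\ell)$ and at least $w_\infty$, this proves both bounds for bounded $d$. We now take $d$ large.

For Theorem~\ref{th:main}, let $n=\lfloor\gamma\ell\rfloor$, and choose $V$ with $\|V\|_*\ge n\Psi(n)/2\ge c\,\ell\,\Psi(\ell)$, using Lemma~\ref{lem:psi}. As $m\ge\ell^2$, the whole unit ball is admissible. Theorem~\ref{th:moments} with $L=\ell$ supplies measures with $\varepsilon\ge c\,\Psi(\ell)$, and Proposition~\ref{prop:shuffle} applies.

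For Theorem~\ref{th:noncompact}, assume $w_\infty>0$. Let $n=\min\{m,\lfloor\gamma\ell\rfloor\}$ and $L=\min\{\ell,2m\}\le2n/\gamma$. Choose each column of $V$ at distance at least $w_\infty/2$ from the span of the previous ones. The cube $[-n^{-1/2},n^{-1/2}]^n$ is admissible, and its image under $V$ has $n$-dimensional volume at least $(w_\infty/\sqrt n)^n$. The image therefore contains $(w_\infty/(5\varepsilon))^n$ points that are $\varepsilon$-separated. Since $\binom{n+L}n\le C^n$, there are more than $\binom{n+L}n$ such points for $\varepsilon=c\,w_\infty$. Tverberg's theorem with $q=2$ gives $\nu_0$ and $\nu_1$ as in Lemma~\ref{lem:tverberg}, and Proposition~\ref{prop:shuffle} applies again. The upper bound of Theorem~\ref{th:noncompact} is \eqref{eq:plugin}.
\end{proof}

\section{Conclusion}

We have found the detection radius of the matching distance for every bounded kernel, when $m\ge C_0\ell^2$. If the feature vectors are not totally bounded, thresholding the empirical Hungarian cost is rate optimal for all $m$ and $d$. If they are totally bounded, the rate $m^{-1/2}$ can be improved, and the improvement is determined by Gram matrices of about $\log d$ pairs of points.

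Our test establishes the rate, but its constants are far too large for practical use. We have not determined the radius for totally bounded features when $d$ exceeds $e^{c\sqrt m}$; both the pilot estimates and the admissibility of the unit ball fail there. Our lower bounds also apply to estimating $\Delta$, and we do not know whether they are attained for that problem.

\appendix

\section{Accuracy of the Pilots}\label{app:pilot}

We prove Lemma~\ref{lem:pilot}. Fix a unit vector $v$, and let $Y=v^\top S^{-1/2}(\xi-\theta)$ and $W=\ell\|\xi-\theta\|^2$. Then $\Eb Y=0$ and $\Eb Y^2\le1$. Since $S\succeq I/\ell$ we have $Y^2\le W$, and $\Eb e^W\le e^\ell$ by \eqref{eq:bounded}. Splitting at $W=4\ell$ and using $\Eb[e^{W/2}\mathbf 1\{W>4\ell\}]\le e^{-\ell}$ gives
\[
\Eb\big[Y^2e^{|Y|/\sqrt\ell}\big]\le C,\qquad\Eb\big[Y^4e^{Y^2/(4\ell)}\big]\le C\ell .
\]
From $e^x\le1+x+x^2e^{|x|}$ we deduce
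\[
\Eb e^{tY}\le e^{Ct^2}\ \text{ for }|t|\le\ell^{-1/2},\qquad
\Eb e^{t(Y^2-\Eb Y^2)}\le e^{C\ell t^2}\ \text{ for }|t|\le\frac1{4\ell}.
\]
Apply Chernoff's bound to averages of $b$ copies, with $t=\pm\sqrt{\ell/b}$ in the first case and $t=\pm c/\ell$ in the second. If $C_0$ is large, then outside an event of probability $4e^{-6\ell}$, the average of $Y$ is at most $C\sqrt{\ell/b}$ in absolute value, and the average of $Y^2$ is within $1/8$ of its mean.

Take a union bound over a $1/4$-net of the sphere with at most $9^r$ points. The failure probability is at most $4\cdot9^\ell e^{-6\ell}\le e^{-2\ell}$, and passing from the net to the sphere costs a factor of at most two. This gives the bound on $a-\theta$, and
\[
\|S^{-1/2}(\hat S-S)S^{-1/2}\|\le\tfrac14+C_1^2\ell/b .
\]
Increasing $C_0$ makes the last term at most $1/4$. \qed

\section{Comparison of Shuffled Tables}\label{app:shuffle}

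We prove Proposition~\ref{prop:shuffle}. At least half of the columns will be copies of $p_0$, and we change the others a few at a time against this background.

\subsection{Preliminary Estimates}

Norms of functions are in $L_2$ under $u=0$. Put $g_u=l_u-1$, so that $\|g_u\|^2\le\chi:=e^n$ by \eqref{eq:gram}. By Carath\'eodory's theorem we may shrink each support to at most $M:=\binom{n+\ell}n\le(2e\ell/n)^n$ points, without changing the moments up to degree $\ell$. Choose $\gamma$ so small that $M,\chi\le d^{1/50}$ for large $d$, and $2e\gamma\le e^{-6}$.

Let $\nu=\nu_0-\nu_1$. By \eqref{eq:gram},
\[
\Big\|\int l_u^{\otimes2}\,d\nu\Big\|^2=\iint\Big(1+\frac{n\,u\cdot u'}m\Big)^{2m}d\nu\,d\nu\le4\sum_{s>\ell}\frac{(2n)^s}{s!}\le4\sum_{s>\ell}(2e\gamma)^s\le d^{-6},
\]
because all terms of degree at most $\ell$ in the binomial expansion integrate to zero. The decomposition $l_u^{\otimes2}=1+g_u\otimes1+1\otimes g_u+g_u^{\otimes2}$ is into orthogonal subspaces, so
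\begin{equation}\label{eq:mismatch}
\Big\|\int g_u\,d\nu\Big\|\le d^{-3},\qquad\Big\|\int g_u^{\otimes2}\,d\nu\Big\|\le d^{-3}.
\end{equation}

For a multiset $A$ of at most $d$ parameters, let $P_A$ be the law of the table obtained by padding $A$ with zeros to length $d$ and ordering it uniformly at random. For a multiset $B$, let $e_s(B)$ be the sum, over all ways to select $s$ of its elements $u_1,\dots,u_s$, of the symmetrisation of $g_{u_1}\otimes\dots\otimes g_{u_s}$. Put $N=\lceil d/2\rceil$.

\begin{lemma}\label{lem:hide}
Let $|A|\le d/2$, and let $B,B'$ be random multisets of size at most $N$. Then
\[
\big\|\Eb P_{A\cup B}-\Eb P_{A\cup B'}\big\|_1\le\sum_{s=1}^N\binom Ns^{-1/2}\big\|\Eb e_s(B)-\Eb e_s(B')\big\| .
\]
\end{lemma}

\begin{proof}
Pad $B$ with zeros to length $N$ and shuffle it. The full table is obtained from these $N$ columns by appending independent columns and shuffling again, which cannot increase the $L_1$ distance. Expanding $\prod_u(1+g_u)$ shows that the $N$ columns $X_1,\dots,X_N$ have likelihood ratio
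\[
1+\sum_{s\ge1}\binom Ns^{-1}\sum_{|I|=s}e_s(B)(X_I).
\]
Each $g_u$ has mean zero, so the terms for different sets $I$ are orthogonal. Take expectations over $B$, subtract the same expression for $B'$, and bound the $L_1$ norm by the $L_2$ norm.
\end{proof}

\subsection{The Two Tables}

Let $j=\lceil d^{1/5}\rceil$ and $t=\lfloor d/(4j)\rfloor$. For $\sigma\in\{0,1\}$, let $A_\sigma$ contain $\lfloor tj\,\nu_\sigma(u)\rfloor$ copies of each atom $u$ of $\nu_\sigma$. The first table has parameters $A_0$, padded with zeros. The second has law $P_{A_0}$ or $P_{A_1}$.

In the first case $H_0$ holds. For the second, let $\varepsilon'=\varepsilon/(2\sqrt m)$, and apply \eqref{eq:dual} to the function
\[
\mu\mapsto\min\big\{\varepsilon',\ \dist(\mu,\{\mu_{p_u}:u\in\supp\nu_0\})\big\}.
\]
Since $tj-M\le|A_\sigma|\le tj$, this gives $\Delta\ge\varepsilon'(tj-2M)\ge\varepsilon'd/5$ for large $d$. It remains to show that $\|P_{A_0}-P_{A_1}\|_1=o(1)$.

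Define a random \emph{packet} of type $\sigma$ to contain $c_u$ copies of each atom $u$ of $\nu_\sigma$. The counts are independent, and $c_u$ is $j\nu_\sigma(u)$ rounded up or down without bias. A packet has at most $j+M\le2j$ elements. Let $\tilde A_\sigma$ be the union of $t$ independent packets of type $\sigma$, so that $|\tilde A_\sigma|\le d/2$.

We first compare $\tilde A_\sigma$ with $A_\sigma$. By Lemma~\ref{lem:hide}, deleting or inserting one parameter changes the law by at most $\sqrt{\chi/N}$. We make all deletions first, so that the size stays at most $d/2$. The expected number of operations is at most $M(\sqrt t+1)$, and hence
\begin{equation}\label{eq:derand}
\|P_{A_\sigma}-\Eb P_{\tilde A_\sigma}\|_1\le CM\sqrt{\chi/j}=o(1).
\end{equation}

Next we pass from $\tilde A_0$ to $\tilde A_1$ by changing the type of one packet at a time. A packet $B$ of type $\sigma$ satisfies
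\[
\Eb e_1(B)=j\int g_u\,d\nu_\sigma,\qquad
2\,\Eb e_2(B)=\big(\Eb e_1(B)\big)^{\otimes2}-j\int g_u^{\otimes2}\,d\nu_\sigma+\sum_u\Var(c_u)\,g_u^{\otimes2}.
\]
By \eqref{eq:mismatch}, changing the type changes $\Eb e_1$ by at most $jd^{-3}$, and changes $\Eb e_2$ by at most $M\chi$ for large $d$. For $s\ge3$ we use
\[
\binom Ns^{-1/2}\|e_s(B)\|\le\binom Ns^{-1/2}\binom{2j}s\chi^{s/2}\le\big(2j\sqrt{\chi/N}\big)^s .
\]
Apply Lemma~\ref{lem:hide} conditionally on the other packets, and sum over the $t\le d/j$ changes:
\[
\|\Eb P_{\tilde A_0}-\Eb P_{\tilde A_1}\|_1\le C\Big(d^{-2}+\frac{M\chi}j+\frac{j^2\chi^{3/2}}{\sqrt d}\Big)=o(1).
\]
Together with \eqref{eq:derand}, this shows that the two error probabilities of any test at radius $\varepsilon'/5$ sum to at least $1-o(1)$. \qed

\section{Calculations for the Examples}\label{app:examples}

In this appendix, constants may depend on $D$ and on the bandwidth, which we set to one.

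\textbf{Unbounded domain.} For the Gaussian and Laplace kernels on $\RR^D$, widely separated points have nearly orthonormal features. Hence $\Psi(n)=\sqrt2$ and $w_\infty\ge1$.

\textbf{Finite alphabet.} The rank of $V$ is at most $\min\{K,n\}$, so $\|V\|_*\le\sqrt{2n\min\{K,n\}}$. This order is attained by $\min\{\lfloor K/2\rfloor,n\}$ disjoint pairs of symbols, repeated as evenly as possible.

\textbf{Gaussian kernel on a cube.} Use the features $e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}$, indexed by multi-indices $\alpha$. At most $(t+1)^D$ of them have degree at most $t$, and the others have total squared size at most $\sum_{s>t}D^s/s!$. Thus $w_j$ decays faster than any power of $j$, and Lemma~\ref{lem:psi} gives $\Psi(n)\asymp n^{-1/2}$.

\textbf{Laplace kernel on a cube.} Since $\|\phi(x)-\phi(y)\|^2\le2\|x-y\|$, the features of a grid give $w_{j-1}\le Cj^{-1/(2D)}$. Both upper bounds follow from Lemma~\ref{lem:psi}. For the lower bounds, recall that the Hilbert space of $e^{-\|x-y\|}$ on $\RR^D$ is the Sobolev space $H^{(D+1)/2}$, with an equivalent norm. We take $y_i=0$ throughout.

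For $D\ge2$, let $x_1,\dots,x_n$ be non-zero points of a grid with spacing of order $\delta=n^{-1/D}$. Let $f_i$ be disjointly supported rescalings of a smooth bump, with $f_i(x_i)=1$ and $f_i(0)=0$. For $f=\sum_ic_if_i$,
\[
\|f\|_\Hcal^2\le C\|f\|_{L_2}\|f\|_{H^{D+1}}\le C\delta^{-1}\sum_ic_i^2 .
\]
Duality between the trace norm and the operator norm gives $\|V\|_*\ge c\,n\sqrt\delta$, as required.

For $D=1$, let $x_i=i/n$. For $1\le j<n/2$, the functions $f_j(x)=j^{-1}\sin(2\pi jx)\mathbf 1_{[0,1]}(x)$ are orthogonal in $H^1$ and have bounded norms. The vectors $u_j=\sqrt{2/n}\,(\sin(2\pi ji/n))_{i\le n}$ are orthonormal, and $\inner{f_j}{Vu_j}=\sqrt{n/2}\,/j$. The same duality gives $\|V\|_*\ge c\sqrt n\log n$.

\begin{thebibliography}{99}

\bibitem[Beskos et~al.(2006)]{BPRF06}
A.~Beskos, O.~Papaspiliopoulos, G.~O. Roberts, and P.~Fearnhead.
Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes.
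\emph{J. R. Stat. Soc. B}, 68, 2006.

\bibitem[Bogdanov et~al.(2016)]{BIVW16}
A.~Bogdanov, Y.~Ishai, E.~Viola, and C.~Williamson.
Bounded indistinguishability and the complexity of recovering secrets.
In \emph{CRYPTO}, 2016.

\bibitem[Collier and Dalalyan(2016)]{CD16}
O.~Collier and A.~S. Dalalyan.
Minimax rates in permutation estimation for feature matching.
\emph{J. Mach. Learn. Res.}, 17, 2016.

\bibitem[Dedecker and Michel(2013)]{DM13}
J.~Dedecker and B.~Michel.
Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension.
\emph{J. Multivariate Anal.}, 122, 2013.

\bibitem[Gao(2018)]{Gao18}
C.~Gao.
Goodness-of-fit tests for random partitions via symmetric polynomials.
\emph{J. Mach. Learn. Res.}, 19, 2018.

\bibitem[Gretton et~al.(2008)]{Gre08}
A.~Gretton, K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf, and A.~Smola.
A kernel method for the two-sample problem.
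arXiv:0805.2368, 2008.

\bibitem[Han and Niles-Weed(2024)]{HN24}
Y.~Han and J.~Niles-Weed.
Approximate independence of permutation mixtures.
arXiv preprint, 2024.

\bibitem[Johnson and Lindenstrauss(1984)]{JL84}
W.~B. Johnson and J.~Lindenstrauss.
Extensions of Lipschitz mappings into a Hilbert space.
\emph{Contemp. Math.}, 26, 1984.

\bibitem[Kania et~al.(2025)]{KWB25}
L.~Kania, L.~Wasserman, and S.~Balakrishnan.
Testing random effects for binomial data.
arXiv preprint, 2025.

\bibitem[Knill et~al.(2000)]{KLV00}
E.~Knill, R.~Laflamme, and L.~Viola.
Theory of quantum error correction for general noise.
\emph{Phys. Rev. Lett.}, 84, 2000.

\bibitem[Komargodski et~al.(2016)]{KNY16}
I.~Komargodski, M.~Naor, and E.~Yogev.
How to share a secret, infinitely.
In \emph{Theory of Cryptography Conference}, 2016.

\bibitem[Lepski et~al.(1999)]{LNS99}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny.
On estimation of the $L_r$ norm of a regression function.
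\emph{Probab. Theory Related Fields}, 113, 1999.

\bibitem[Li et~al.(2015)]{LRSS15}
J.~Li, Y.~Rabani, L.~J. Schulman, and C.~Swamy.
Learning arbitrary statistical mixtures of discrete distributions.
In \emph{STOC}, 2015.

\bibitem[Paslev and Huleihel(2023)]{PH23}
V.~Paslev and W.~Huleihel.
Testing dependency of unlabeled databases.
arXiv:2311.05874, 2023.

\bibitem[Peyre(2018)]{Pey18}
R.~Peyre.
Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance.
\emph{ESAIM Control Optim. Calc. Var.}, 24, 2018.

\bibitem[Rigollet and Weed(2019)]{RW19}
P.~Rigollet and J.~Weed.
Uncoupled isotonic regression via minimum Wasserstein deconvolution.
\emph{Inf. Inference}, 8, 2019.

\bibitem[Tian et~al.(2017)]{TKV17}
K.~Tian, W.~Kong, and G.~Valiant.
Learning populations of parameters.
In \emph{NeurIPS}, 2017.

\bibitem[Tverberg(1966)]{Tve66}
H.~Tverberg.
A generalization of Radon's theorem.
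\emph{J. London Math. Soc.}, 41, 1966.

\bibitem[Vinayak et~al.(2019)]{VKVK19}
R.~K. Vinayak, W.~Kong, G.~Valiant, and S.~M. Kakade.
Maximum likelihood estimation for learning populations of parameters.
In \emph{ICML}, 2019.

\end{thebibliography}

\end{document}
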